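\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\G{\mathcal{G}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}

\title{Sharp summability conditions for the existence\\ of worst-case optimal shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the worst value of the cost $-\int hu\,dx$ among the subsets of measure at most $m$ of a bounded box $D\subset\R^d$. Here $h\ge0$, and $u$ solves a Dirichlet problem whose right-hand side $f\ge\eps>0$ is known up to an error of size $\delta$ in $L^p$, $p<\infty$. Bellido, Buttazzo and Velichkov proved that an optimal domain exists for small $\delta$ if $h\in L^d$. For $d\ge3$ and $p,s\ge2d/(d+2)$ we show that, in a connected $C^1$ box, $L^d$ can be replaced by $L^s$ if and only if $s\ge d/2$ or $p>d$. In a cube this is possible if and only if $s\ge d/2$. In the remaining cases we construct, for $f=1$ and small $m$, one weight $h$ that has no optimal domain for any sufficiently small $\delta>0$. For $d\ge2$ we also prove that the bound on $\delta$ can be chosen independently of $h$ exactly when $p>d$ in a connected $C^1$ box, and for no finite $p$ in a cube.
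\end{abstract}

\section{Introduction}

In worst-case design a shape is judged by its response to the least favourable of the possible loads; see \cite{AD} for the mechanical background. Taking the supremum over the loads may destroy the monotonicity of the cost with respect to the domain, on which the classical existence theory rests.

We fix a bounded open set $D\subset\R^d$, $d\ge2$, a number $m>0$, and a function $f\in L^p(D)$ with $f\ge\eps>0$. A \emph{weight} is a nonzero function $h\ge0$ in $L^s(D)$. Throughout the paper
$$p,s\ge\frac{2d}{d+2},\qquad p,s>1,\qquad p<\infty,\qquad q=\frac p{p-1},$$
so that all data belong to $H^{-1}(D)$. Let $R_\O g$ be the solution in $H^1_0(\O)$ of $-\Delta u=g$. The worst-case functional of \cite[Section 4]{BBV} is
$$\F_\delta(\O)=\sup_{\|g\|_p\le\delta}\Big(-\int h\,R_\O(f+g)\,dx\Big)=-\int f\,R_\O h\,dx+\delta\|R_\O h\|_q,$$
and the problem is
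\begin{equation}\label{P}
\min\big\{\F_\delta(\O)\ :\ \O\subset D\text{ quasi-open},\ |\O|\le m\big\}.
\end{equation}

For $\delta=0$ a solution exists by the theorem of Buttazzo and Dal Maso \cite{BDM93}. Bellido, Buttazzo and Velichkov \cite[Theorem 4.2]{BBV} proved existence for $h\in L^d(D)$ and $\delta\le\bar\delta$, where $\bar\delta>0$ depends on all the data. Their proof uses the summability of $h$ to bound $R_Dh$ in $L^\infty$, so it covers every $s>d/2$. For linear costs without uncertainty, existence with sign-changing data was later obtained in \cite{BV}, and regularity was studied in \cite{BMMTV}. A related semilinear problem is treated in \cite{HMP}. Non-existence is classical for costs that measure the distance from a target state \cite{BDM91,BB}, but we know of no published example for \eqref{P}.

Our purpose is to find how far the theorem of \cite{BBV} extends. Say that $(p,s)$ is an \emph{existence pair} for $D$ if, for all $m$, $f$ and $h\in L^s(D)$ as above, \eqref{P} has a solution for every sufficiently small $\delta$. For $d\ge3$ we obtain the following classification.
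\begin{itemize}
\item If $D$ is connected and $C^1$, then $(p,s)$ is an existence pair if and only if $s\ge d/2$ or $p>d$.
\item If $D$ is a cube, then $(p,s)$ is an existence pair if and only if $s\ge d/2$.
\end{itemize}
For instance, with data and perturbations in $L^2$, the existence theorem holds in a ball exactly for $d\le4$, and in a cube exactly for $d\le3$.

We also decide, for $d\ge2$, whether for all $m$ and $f$ the constant $\bar\delta$ can be chosen \emph{independently of the weight}. The necessary and sufficient condition is:
\begin{center}
\begin{tabular}{ll}
$D$ connected, weights supported in any fixed compact subset: & $p>d/2$,\\
$D$ connected and $C^1$, all weights: & $p>d$,\\
$D$ a convex polygon with smallest angle $\omega$, all weights: & $(2-\pi/\omega)\,p>2$,\\
$D$ a cube, all weights: & never.
\end{tabular}
\end{center}

Section \ref{srel} describes the relaxed problem. In Section \ref{smor} we prove existence in any box when $\int_{B_r(x)}h\le Cr^{d-2}$ for all balls (Theorem \ref{tmorrey}). The bounds on $\delta$ that do not depend on $h$ are in Section \ref{sall} (Theorem \ref{tuniform}). In both results $R_Dh$ may be unbounded. Section \ref{sex} contains the examples, Theorems \ref{tex1} and \ref{tex2}, which give the ``only if'' statements. The second one also shows that the constant $C$ above cannot be replaced by any function that diverges as $r\to0$.

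\section{Subsolutions and the relaxed problem}\label{srel}

\noindent{\bf Notation.} We refer to \cite{BB} for capacity, quasi-open sets and $\gamma$-convergence. Functions are extended by zero outside $D$. Sobolev functions are identified with their precise representatives; quasi-every (q.e.) point is a Lebesgue point. A nonnegative element of $H^{-1}(D)$ is a Radon measure that vanishes on sets of zero capacity. Differential inequalities in a quasi-open set $U$ are tested with the nonnegative functions of $H^1_0(U)$.

The torsion function $\tau_U=R_U1$ is positive q.e.\ in $U$. We write $\av vE$ for the mean of $v$ on $E$. For a ball $B$ and a number $k$ written explicitly, $kB$ is the concentric ball with $k$ times the radius.

\bigskip\noindent{\bf Subsolutions.} Following \cite{CDM}, we describe relaxed shapes by their states. Set
$$\K=\{v\in H^1_0(D):v\ge0,\ -\Delta v\le h\text{ in }D\},\qquad\K_m=\{v\in\K:|\{v>0\}|\le m\}.$$
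The set $\K$ is convex, and every $v\in\K$ satisfies $v\le R_{\{v>0\}}h\le R_Dh$. Competitors are built with the usual pasting rule:
\begin{equation}\label{paste}
v\in\K,\quad0\le\phi\in H^1_0(D),\quad-\Delta(v+\phi)\le h\text{ in }\{\phi>0\}\quad\Longrightarrow\quad v+\phi\in\K.
\end{equation}
To check it, take $0\le\zeta\in C^\infty_c(D)$ and $\chi_n=\min(n\phi,1)$. Test the inequality for $v+\phi$ with $\zeta\chi_n$ and the one for $v$ with $\zeta(1-\chi_n)$. The sum gives $\int\nabla v\cdot\nabla\zeta+\int\chi_n\nabla\phi\cdot\nabla\zeta\le\int h\zeta$, and we let $n\to\infty$.

In particular $R_\O h\in\K$, and $(v-t)^+$, $(v-t\tau_D)^+$ belong to $\K$ for $v\in\K$ and $t\ge0$. When $v=0$ the computation allows $\zeta\in C_c^\infty(\R^d)$. Hence the elements of $\K$ satisfy $-\Delta v\le h$ in all of $\R^d$.

\begin{prop}\label{prel}
The functional $\Phi(v)=-\int fv+\delta\|v\|_q$ attains its minimum on $\K_m$, and this minimum equals the infimum in \eqref{P}.
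\end{prop}

\begin{proof}
The set $\K$ is bounded and weakly closed in $H^1_0(D)$, and its elements are dominated by $R_Dh\in L^q$. By a.e.\ convergence and Fatou's lemma, $\K_m$ is compact in $L^q$. So the minimum exists, and it does not exceed the infimum in \eqref{P}.

Conversely, let $w\in\K_m$, $t>0$ and $v=(w-t)^+$. Then $|\{v>0\}|<m$, so $\{v>0\}$ lies in an open set $U\subset D$ with $|U|\le m$. The function $v$ solves $-\Delta v+\mu v=h$ in $U$, where $\mu=(h+\Delta v)/v$ on $\{v>0\}$ and $\mu=+\infty$ elsewhere. Every capacitary measure in $U$ is a $\gamma$-limit of open sets $\O_n\subset U$ (see \cite{DMM,BB}). Thus $R_{\O_n}h\to v$ weakly in $H^1_0$, hence in $L^q$, and $\F_\delta(\O_n)\to\Phi(v)$. Finally let $t\to0$.
\end{proof}

\noindent{\bf Relaxed minimizers.} From now on $w$ is a nonzero minimizer of $\Phi$ on $\K_m$, and
$$\O=\{w>0\},\qquad\nu=h+\Delta w\ge0,\qquad\lambda=\delta\|w\|_q^{1-q},\qquad T=\|w\|_q\Big(\frac\eps{2\delta}\Big)^{p-1}.$$
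The level $T$ is chosen so that $\lambda T^{q-1}=\eps/2$. If $\nu(\O)=0$, then $w=R_\O h$ and $\O$ solves \eqref{P}. Conversely, if $\O^*$ solves \eqref{P}, then $w=R_{\O^*}h$ minimizes $\Phi$ on $\K_m$ and $w=R_\O h$.

By the concavity of $t\mapsto t^{1/q}$, every $v\in\K$ satisfies
\begin{equation}\label{lin}
\Phi(v)-\Phi(w)\le J(w)-J(v),\qquad\text{where}\quad J(v)=\int\Big(fv-\frac\lambda qv^q\Big)dx.
\end{equation}
Therefore $w$ maximizes $J$ on $\K_m$.

For small $\delta$ all minimizers are nonzero and $T$ is large. Indeed, suppose that some $v_0\in\K_m$ has $\int v_0\ge a>0$ and $\|v_0\|_q\le b$. If $\delta\le\eps a/(2b)$, then $-\|f\|_p\|w\|_q\le\Phi(v_0)\le-\eps a/2$, whence
\begin{equation}\label{Tlarge}
T\ge\frac{\eps a}{2\|f\|_p}\Big(\frac\eps{2\delta}\Big)^{p-1}.
\end{equation}

The next lemma is a local form of the first order condition used in \cite{BV}.

\begin{lemma}\label{lcrit}
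Let $U\subset\O$ be quasi-open and let $u=R_U(\eps-\lambda w^{q-1})$. If $u>0$ q.e.\ in $U$, then $\nu(U)=0$. In particular $\nu(\{0<w<T\})=0$.
\end{lemma}

\begin{proof}
Let $\phi=R_U\nu\ge0$. By \eqref{paste} and convexity, $w+t\phi\in\K_m$ for $0\le t\le1$. Differentiating $J$ at $t=0$ we find
$$0\ge\int(f-\lambda w^{q-1})\phi\,dx\ge\int(\eps-\lambda w^{q-1})\phi\,dx=\int u\,d\nu.$$
For $U=\{0<w<T\}$ we have $u\ge\frac\eps2\tau_U$.
\end{proof}

\section{Optimal domains for weights in a Morrey class}\label{smor}

In this section we assume that
$$[h]=\sup_{x\in\R^d,\ r>0}r^{2-d}\int_{B_r(x)}h\,dy<\infty.$$
This holds for $h\in L^{d/2}(D)$, and so for every weight if $d=2$. For $d\ge3$ it also holds for $h=|x|^{-2}$. The $L^\infty$ bound of \cite{BBV} is replaced by the following inequality, whose constant does not depend on the domain. It is a version, with boundary decay, of the exponential integrability of potentials of Morrey functions (see \cite{Ad}).

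\begin{prop}\label{pmom}
For every open set $U\subset D$ and every $a\ge1$,
$$R_U\big((R_Uh)^a\big)\le\big(C_d\,a\,[h]\big)^a\,\tau_U.$$
\end{prop}

\begin{proof}
Let $P_t$ be the Dirichlet heat semigroup of $U$, so that $R_U=\int_0^\infty P_t\,dt$. Its kernel is bounded by the Gaussian one, which gives $P_rh\le C_d[h]/r$. Writing $P_r=P_{r/2}P_{r/2}$ we get
$$P_rh\le\frac Nr\,P_{r/2}1\le\frac Nr,\qquad N=2C_d[h].$$
Fix $x\in U$ and put $e(t)=P_t1(x)$, so that $\int_0^\infty e\,dt=\tau_U(x)$. Then
$$P_t\big((P_rh)^a\big)(x)\le\Big(\frac Nr\Big)^{a-1}P_{t+r}h(x)\le\frac{N^a}{r^{a-1}(t+r)}\,e\Big(\frac{t+r}2\Big).$$
Minkowski's inequality and the substitution $r=t\sigma$ give
$$\Big(P_t\big((R_Uh)^a\big)(x)\Big)^{1/a}\le N\int_0^\infty\sigma^{\frac1a-1}(1+\sigma)^{-\frac1a}\,e\Big(\frac{t(1+\sigma)}2\Big)^{1/a}d\sigma.$$
We take the norm in $L^a(dt)$ and use Minkowski's inequality again:
$$\Big(R_U\big((R_Uh)^a\big)(x)\Big)^{1/a}\le N\big(2\tau_U(x)\big)^{1/a}\int_0^\infty\sigma^{\frac1a-1}(1+\sigma)^{-\frac2a}\,d\sigma.$$
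The last integral is at most $2a$.
\end{proof}

\begin{teo}\label{tmorrey}
Let $D$ be any bounded open set and let $[h]<\infty$. There is $\bar\delta>0$, depending on the data, such that \eqref{P} has a solution for every $0<\delta\le\bar\delta$.
\end{teo}

\begin{proof}
For open $U\subset D$, Proposition \ref{pmom} gives
$$R_U\big((R_Uh)^{q-1}\big)\le C_{d,q}[h]^{q-1}\tau_U.$$
If $q<2$ we use here $t^{q-1}\le[h]^{q-1}+[h]^{q-2}t$ and $a=1$. The inequality extends to quasi-open $U$: if open sets $U_n\subset D$ $\gamma$-converge to $U$, then $(R_{U_n}h)^{q-1}\to(R_Uh)^{q-1}$ in $L^p$, and we can pass to the limit. Since $w\le R_\O h$, we obtain
$$R_\O(\eps-\lambda w^{q-1})\ge\eps\Big(1-\frac{C_{d,q}}2\Big(\frac{[h]}T\Big)^{q-1}\Big)\tau_\O.$$
By \eqref{Tlarge} the coefficient is positive for small $\delta$. Lemma \ref{lcrit} then gives $\nu(\O)=0$.
\end{proof}

\section{Optimal domains for arbitrary weights}\label{sall}

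In the rest of the paper $D$ is connected. By Lemma \ref{lcrit}, only the set $\{w\ge T\}$ can obstruct existence. We shall surround its points by regions that lie in $\O$ and in which $w$ is mostly much smaller than $T$. In such regions an obstacle problem shows that $\nu$ vanishes.

\bigskip\noindent{\bf Penalization of the volume.} The first step is an upper bound for the Lagrange multiplier that requires no regularity of the data.

\begin{lemma}\label{lpen}
There is $C=C(D,m)>0$ such that
$$J(v)\le J(w)+\Lambda\,|\{v>0\}\setminus\O|\quad\text{for all }v\in\K,\qquad\Lambda=C\Big(\int f\tau_D\int h\tau_D+\int fR_Dh\Big).$$
\end{lemma}

\begin{proof}
We may assume $\eta=|\{v>0\}|-m>0$. Note that $\eta\le|\{v>0\}\setminus\O|$. It suffices to find $v'\in\K_m$ with $v'\le v$ and $\int f(v-v')\le\Lambda\eta$. Indeed, then $\Phi(w)\le\Phi(v')\le\Phi(v)+\Lambda\eta$, and \eqref{lin} applies.

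If $\eta\ge(|D|-m)/2$, take $v'=0$. Otherwise let $t>0$ be the least number with $|\{v>t\tau_D\}|\le m$, and put
$$v'=(v-t\tau_D)^+,\qquad y=v-v'=\min(v,t\tau_D).$$
We have $\int\nabla v'\cdot\nabla y=t\int v'\ge0$. Testing $-\Delta v\le h$ with $y$ therefore gives $\int|\nabla y|^2\le t\int h\tau_D$.

The function $y/\tau_D$ equals $t$ on a subset of $D$ of measure at least $m$, and vanishes on one of measure at least $(|D|-m)/2$. Its gradient vanishes outside a set of measure at most $\eta$. Fix a smooth connected $D'\Subset D$ with $|D\setminus D'|\le\frac14\min(m,|D|-m)$. On $D'$ the function $\tau_D$ is smooth and bounded away from zero, so Poincar\'e's inequality gives
$$t\le C\int_{D'}|\nabla(y/\tau_D)|\le C\eta^{1/2}\|y\|_{H^1}\le C\Big(\eta\,t\int h\tau_D\Big)^{1/2}.$$
Thus $t\le C\eta\int h\tau_D$. Since $\int f(v-v')\le t\int f\tau_D$, the lemma follows.
\end{proof}

\noindent{\bf A mean value inequality.} Let $z=\min(w,T)$, and let $L$ be any number with $L\ge2\Lambda/\eps$. Suppose that $B\subset D$ is a ball and that $\psi\in H^1(B)$ satisfies $\psi\le T$, $-\Delta\psi\le h$ and $(\psi-z)^+\in H^1_0(B)$. Then
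\begin{equation}\label{super}
\int_B(\psi-z)^+\,dx\le L\,|B\setminus\O|.
\end{equation}
Indeed $(\psi-z)^+=(\psi-w)^+$, so $w+(\psi-z)^+\in\K$ by \eqref{paste}. We apply Lemma \ref{lpen} to this function and recall that $f-\lambda t^{q-1}\ge\eps/2$ for $t\le T$.

Harmonic replacement, in the spirit of \cite{AC}, now shows that $z$ is superharmonic up to an error of order $L$.

\begin{prop}\label{pmean}
If $x$ is a Lebesgue point of $z$ and $B_r(x)\subset D$, then $z(x)\ge\av z{B_r(x)}-C_dL$.
\end{prop}

\begin{proof}
All balls are centred at $x$. For $t\le r$ let
$$a(t)=\av z{B_t},\qquad b(t)=\av z{\partial B_t},\qquad\sigma(t)=|B_t\setminus\O|/|B_t|.$$
The harmonic function $\psi$ in $B_t$ with boundary values $z$ has mean $b(t)$. By Harnack's inequality $\psi\ge c_d\,b(t)$ in $B_{t/2}$. Hence \eqref{super} gives
\begin{equation}\label{two}
b(t)-a(t)\le L\sigma(t),\qquad c_d\,b(t)\,|B_{t/2}\setminus\O|\le L\,|B_t\setminus\O|.
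\end{equation}
We have $a'=\frac dt(b-a)$, and $\sigma(t)\le(\rho/t)^d\sigma(\rho)$ for $t\le\rho$. So the first inequality yields
\begin{equation}\label{drop}
a(\rho/4)\ge a(t)-4^dL\sigma(\rho)\qquad\text{for }\rho/4\le t\le\rho\le r.
\end{equation}

Put $E(\rho)=a(\rho)-2\cdot4^dL\sigma(\rho)$. We claim that, for a large dimensional constant $C_0$,
$$a(\rho)\ge C_0L\quad\Longrightarrow\quad E(\rho/4)\ge E(\rho).$$
Suppose first that $b(t)\ge a(\rho)/2$ for some $t\in[\rho/2,\rho]$. The second inequality in \eqref{two} gives $\sigma(\rho/4)\le\sigma(\rho)/2$, and the claim follows from \eqref{drop} with $t=\rho$. In the opposite case $a(\rho)\le2^{-d}a(\rho/2)+a(\rho)/2$, so $a(\rho/2)\ge2a(\rho)$. Then \eqref{drop} with $t=\rho/2$ gives $E(\rho/4)\ge2a(\rho)-3\cdot4^dL\ge a(\rho)$, and the claim follows again.

If $E(r)\ge C_0L$, we get by induction $a(4^{-k}r)\ge E(4^{-k}r)\ge E(r)$ for all $k$. Hence $z(x)\ge a(r)-2\cdot4^dL$. If $E(r)<C_0L$, then $a(r)\le(C_0+2\cdot4^d)L$ and there is nothing to prove.
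\end{proof}

Let $O$ be the union of the balls in $D$ on which $w$ has a positive essential infimum. This open set is contained in $\O$ up to zero capacity.

\begin{lemma}\label{lharn}
Let $G$ be a connected open set and $K\subset G$ a compact set of positive measure. There is $C=C(G,K)$ such that, for every similarity $S$ of $\R^d$,
$$S(G)\subset D\quad\text{and}\quad\av z{S(K)}>CL\qquad\Longrightarrow\qquad S(K)\subset O.$$
\end{lemma}

\begin{proof}
If $3B\subset D$, Proposition \ref{pmean} gives $z\ge2^{-d}\av zB-C_dL$ a.e.\ in $B$. Cover $K$ by finitely many balls $B^i$ with connected union and $3B^i\subset G$. On one of the balls $S(B^i)$ the mean of $z$ is at least $c\av z{S(K)}$. Passing successively to overlapping balls, we find $z\ge c'\av z{S(K)}-C'L$ a.e.\ in all of them. The constants depend only on the covering.
\end{proof}

\noindent{\bf A local criterion.} We now pass from a bound on the truncation $z$ to information on $\nu$. The link between optimal shapes and obstacle problems appears, for linear costs, in \cite[Section 5]{BV}.

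\begin{lemma}\label{lobs}
Let $p>d/2$, let $A\subset O$ be open, and let $x_0\in A$. Suppose that the Green function $\G$ of $A$ with pole $x_0$ satisfies
\begin{equation}\label{rh}
\av{\G^q}A^{1/q}\le N\av\G A.
\end{equation}
If $\av zA\le\kappa T$, where $\kappa=(6N)^{-p}$, then $\nu$ vanishes near $x_0$.
\end{lemma}

\begin{proof}
Put $y=w/T$ and $F=2-y^{q-1}=\frac2\eps(\eps-\lambda w^{q-1})\in L^p$. Let $u$ minimize $\int_A\big(\frac12|\nabla u|^2-Fu\big)$ among the nonnegative functions of $H^1_0(A)$. The Lewy--Stampacchia inequality $F\le-\Delta u\le F^+$ (see \cite{Tr}) gives $u\in W^{2,p}_{loc}(A)$. So $u$ is continuous, $U=\{u>0\}$ is open, and
$$-\Delta u=F\,1_U\ \text{ in }A,\qquad F\le0\ \text{ a.e.\ in }A\setminus U.$$
In particular $y\ge1$ a.e.\ in $A\setminus U$, which gives $|A\setminus U|\le\kappa|A|$.

Since $u=R_UF$, Lemma \ref{lcrit} gives $\nu(U)=0$. Thus $y$ is superharmonic in $U$, and so is $y_n=\min(y,n\tau_U)\in H^1_0(U)$. It follows that $\int_UFy_n=\int_U\nabla u\cdot\nabla y_n\ge0$. Letting $n\to\infty$ we obtain
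$$\int_Uy^q\le2\int_Uy.$$
Separating the cases $y\ge4^{p-1}$ and $y<4^{p-1}$, one sees that $2y\le\frac12y^q+\frac124^p\min(y,1)$. Therefore $\int_Uy^q\le4^p\kappa|A|$.

Now write $F1_U=2-g$, with $g=2\cdot1_{A\setminus U}+y^{q-1}1_U$. We have shown that $\av{g^p}A\le6^p\kappa=N^{-p}$. By H\"older's inequality and \eqref{rh},
$$u(x_0)=\int_A\G\,(2-g)\,dx\ge\int_A\G\,dx>0.$$
So $x_0\in U$.
\end{proof}

\noindent{\bf The existence theorem.} For an open convex cone $\Gamma$, let $\alpha(\Gamma)\ge0$ be the degree of the positive homogeneous harmonic function in $\Gamma$ that vanishes on $\partial\Gamma$. It equals $0$ for $\R^d$, $1$ for a half-space, $2$ for $\{x_1,x_2>0\}$, and $\pi/\omega$ for a planar sector of angle $\omega$.

Let $\Gamma_\theta$ be the circular cone of half-aperture $\theta<\pi/2$. The number $\alpha_\theta=\alpha(\Gamma_\theta)$ is continuous in $\theta$ and tends to $1$ as $\theta\to\pi/2$. We call a bounded connected open set \emph{$\theta$-Lipschitz} if near each boundary point it is, in suitable orthonormal coordinates, the epigraph of a function with Lipschitz constant at most $\cot\theta$.

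We use a theorem of Aikawa \cite{Ai}, which follows earlier work of Armitage \cite{Ar} and of Maeda and Suzuki \cite{MS}: in a $\theta$-Lipschitz set $A$, every positive superharmonic function belongs to $L^q(A)$ if
$$q<\min\Big\{\frac d{d-2+\alpha_\theta},\ \frac1{\alpha_\theta-1}\Big\}.$$
This condition holds when $(2-\alpha_\theta)p>d$. In that case
\begin{equation}\label{aik}
\|\phi\|_{L^q(A)}\le C(A,q)\,\|\phi\|_{L^1(A)}\qquad\text{for all superharmonic }\phi\ge0\text{ in }A.
\end{equation}
Otherwise there would be such functions with $\|\phi_n\|_1\le2^{-n}$ and $\|\phi_n\|_q\ge n$, and their sum would be superharmonic and not in $L^q$.

\begin{teo}\label{tuniform}
Problem \eqref{P} has a solution for every $0<\delta\le\bar\delta$, with $\bar\delta>0$ independent of $h$, in each of the following cases.
\begin{enumerate}
\item[(a)] $D$ is $\theta$-Lipschitz, $(2-\alpha_\theta)p>d$, and $h$ is any weight. Here $\bar\delta=\bar\delta(D,m,p,f)$.
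\item[(b)] $D$ is connected, $p>d/2$, and $h$ is any weight supported in a given compact set $Q\subset D$. Here $\bar\delta=\bar\delta(D,Q,m,p,f)$.
\end{enumerate}
Case (a) includes connected $C^1$ sets with $p>d$, and convex polygons with smallest angle $\omega$ and $(2-\pi/\omega)p>2$.
\end{teo}

\begin{proof}
The constants below do not depend on $h$ or $\delta$. By homogeneity we may assume $\int h\tau_D=\int R_Dh=1$. In particular $\int w\le1$.

\emph{Step 1: $L\le C$, and $T\ge c\,\delta^{1-p}$ for $\delta\le c$.} We have $\|R_Dh\|_q\le C$. In case (a) this is \eqref{aik}. In case (b) it follows from $\|h\|_1\le C$ and $q(d-2)<d$. Hence we can take $L=C$.

Cover $D$ by finitely many balls $B^i$ of radius $r$ with $|2B^i|\le m$, and let $k=\|\tau_D\|_\infty/r^2$. The function $\phi=(\tau_D-k\dist(\cdot,B^i)^2)^+$ lies in $H^1_0(D\cap2B^i)$ and satisfies $-\Delta\phi\le1+2dk$. Therefore $\tau_D\le(1+2dk)\sum_i\tau_{D\cap2B^i}$. For some $i$, the function $v_0=R_{D\cap2B^i}h\in\K_m$ thus has
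$$\int v_0=\int h\,\tau_{D\cap2B^i}\ge c,\qquad\|v_0\|_q\le C,$$
and \eqref{Tlarge} applies.

By Lemma \ref{lcrit}, it remains to prove the following for small $\delta$: the measure $\nu$ vanishes near every Lebesgue point $x_0\in D$ of $z$ with $z(x_0)=T$. We take $x_0=0$.

\emph{Step 2: case (b).} Let $r_0=\frac13\dist(Q,\partial D)$. At distance more than $r_0$ from $Q$ we have $w\le R_Dh\le C<T$. Hence $B_{2r_0}\subset D$. The Green function of a ball, with pole at the centre, satisfies \eqref{rh} for some $N=N(d,p)$. Let $\kappa=(6N)^{-p}$.

The mean $\av z{B_r}$ tends to $T$ as $r\to0$, and is at most $1/|B_{r_0}|<\kappa T$ for $r=r_0$. So it equals $\kappa T$ for some $r<r_0$. By Step 1 and Lemma \ref{lharn}, $B_r\subset O$. Lemma \ref{lobs} applies with $A=B_r$.

\emph{Step 3: case (a).} Choose $\theta'<\theta$ with $(2-\alpha_{\theta'})p>d$. Let $A$ be the interior of the convex hull of the origin and of a ball inscribed in $\Gamma_{\theta'}$, with $\overline A\subset B_1$. This set is $\theta'$-Lipschitz. By \eqref{aik}, inequality \eqref{rh} holds with one constant $N$ for all sets similar to $A$ and all poles. Put
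$$\kappa=(6N)^{-p},\qquad t_0=(\kappa/4)^{1/d},\qquad K=\overline{A\setminus t_0A},\qquad G=\Gamma_\theta\cap B_1.$$
Then $K$ is a compact subset of $G$. There is $r_0=r_0(D,\theta)>0$ such that, after a rotation, $r_0G\subset D$.

As in Step 2, there is a smallest $r\in(0,r_0)$ with $\av z{rA}=\kappa T/2$. For $\rho\le r$ we have $\av z{\rho A}\ge\kappa T/2$, and so $\av z{\rho K}\ge\kappa T/4$ because $z\le T$. By Step 1 and Lemma \ref{lharn}, $\rho K\subset O$ for every $\rho\le r$. These sets cover $r\overline A\setminus\{0\}$. Also $0\in O$, by the same lemma applied to a small ball.

Thus the compact set $r\overline A$ lies in the open set $O$. A suitable small translate $A'$ of $rA$ contains $0$, lies in $O$, and satisfies $\av z{A'}\le\kappa T$. Lemma \ref{lobs} completes the proof.
\end{proof}

\section{Examples of non-existence}\label{sex}

In this section $f=1$ and $\eps=1$, so that any $L\ge C(D,m)\int h\tau_D$ is admissible.

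Let $\Gamma$ be an open convex cone, where $\Gamma=\R^d$ is allowed if $d\ge3$. We call $y\in\overline D$ a \emph{$\Gamma$-point} if, after a rigid motion that takes $y$ to the origin, $D\subset\Gamma$ and every compact $K\subset\Gamma$ satisfies $\rho K\subset D$ for all small $\rho$. We assume throughout that
\begin{equation}\label{bad}
(2-\alpha)\,p\le d,\qquad\alpha=\alpha(\Gamma).
\end{equation}
The cases needed for the statements of the introduction are the following.
\begin{itemize}
\item For $d\ge3$, interior points are $\R^d$-points, and \eqref{bad} reads $p\le d/2$.
\item If $D$ is $C^1$, the contact points of its supporting hyperplanes are $\Gamma$-points for a half-space, and \eqref{bad} reads $p\le d$. There are infinitely many, because each has only one normal direction.
\item In a cube, the points of the open $(d-2)$-dimensional faces have $\alpha=2$, and \eqref{bad} always holds. For $d\ge3$ there are infinitely many.
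\item A vertex of angle $\omega$ of a convex polygon has $\alpha=\pi/\omega$.
\end{itemize}

\noindent{\bf Concentrated weights.} Fix a ball $B_*$ with $9B_*\Subset(\Gamma\cap B_1)\setminus\{0\}$. Take $\xi\in C_c^\infty(2B_*)$ with $0\le\xi\le1$ and $\xi=1$ on $B_*$. Exhaust $\Gamma$ by bounded connected open sets $9B_*\subset G_1\Subset G_2\Subset\cdots$, and let $V=\sup_nR_{G_n}\xi$. The function $V$ is bounded, by comparison with the Green potential in $\R^d$ or in a half-plane.

Let $H$ be the harmonic function that defines $\alpha$, and let $\beta_0=d-2+\alpha$. Condition \eqref{bad} says that $q\beta_0\ge d$. The Kelvin transform $|x|^{-\beta_0}H(x/|x|)$ is harmonic in $\Gamma\setminus\{0\}$, so by the maximum principle a multiple of it bounds $V$. By separation of variables, for $r>1$ the integral of $V(r\,\cdot)H$ over $\Gamma\cap\partial B_1$ is a combination of $r^\alpha$ and $r^{-\beta_0}$. It therefore equals $c\,r^{-\beta_0}$ with $c>0$. Hence $V\notin L^q$ if $q\beta_0=d$.

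Put $\beta=\beta_0$ if $\beta_0<d$, and otherwise fix any $\beta\in(d/q,d)$. In both cases
\begin{equation}\label{alt}
\beta<d,\qquad V\le C|x|^{-\beta},\qquad\text{and either }q\beta>d,\text{ or }q\beta=d\text{ and }V\notin L^q.
\end{equation}
At a $\Gamma$-point placed at the origin we use the weights $\xi_{M,\rho}(x)=M\rho^{-2}\xi(x/\rho)$. Since $D\subset\Gamma$,
\begin{equation}\label{upper}
R_D\,\xi_{M,\rho}(x)\le MV(x/\rho)\le CM(\rho/|x|)^\beta.
\end{equation}

A perforation could keep the state low near such a weight. The next two lemmas show that an optimal domain has no holes there, so that its state is large in $L^q$.

\begin{lemma}\label{lseed}
There is a dimensional constant $C_*$ with the following property. Suppose that $T\ge C_*L$, and let $B$ be a ball of radius $r$ with $8B\subset D$. If $w\ge T$ on $B$, or if $r^2h\ge C_*L$ on $B$, then $4B\subset O$.
\end{lemma}

\begin{proof}
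In the first case $\av zB=T\ge C_*L$. In the second, \eqref{super} with $\psi=C_*Lr^{-2}\tau_B$ gives $\av zB\ge\big(\frac{C_*}{d(d+2)}-1\big)L$. For $C_*$ large, Lemma \ref{lharn} applies with $K=\overline{B_4}$ and $G=B_8$.
\end{proof}

\begin{lemma}\label{lbump}
Given $N,T_1>0$, there are $n$ and $M_1$, independent of $h$ and $\rho$, with the following property. If
$$w=R_\O h,\qquad C_*L\le T\le T_1,\qquad\rho G_{n+1}\subset D,\qquad h\ge\xi_{M,\rho}\ \text{ with }M\ge M_1,$$
then $\int_{\rho G_n}w^q\,dx\ge NM^{d/\beta}\rho^d$.
\end{lemma}

\begin{proof}
We first fix any $n$ and show that $\rho G_n\subset O$ for large $M$. For a ball $B$, write $\hat B=\{\rho x:x\in B\}$. Since $w=R_\O h$, we have $-\Delta w=h$ in $O$. For large $M$, Lemma \ref{lseed} gives $4\hat B_*\subset O$. Hence $w\ge R_{4\hat B_*}h\ge cM$ on $\hat B_*$.

Cover $\overline{G_n}$ by finitely many balls $B^i$ of equal radius, with connected union and $8B^i\subset G_{n+1}$, one of them contained in $B_*$. Suppose that $w\ge c_iM\ge T_1$ on $\hat B^i$. Then $4\hat B^i\subset O$ by Lemma \ref{lseed}, and $w$ is superharmonic there. So $w\ge c_dc_iM$ on $3\hat B^i$, which contains every $\hat B^j$ that meets $\hat B^i$. If $M$ is large in terms of $n$ and $T_1$, finitely many steps give $\rho G_n\subset O$.

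By comparison $w(x)\ge M(R_{G_n}\xi)(x/\rho)$, and so
$$\int_{\rho G_n}w^q\ge M^{d/\beta}\rho^d\cdot M^{q-d/\beta}\int(R_{G_n}\xi)^q.$$
By \eqref{alt}, we can choose first $n$ and then $M_1$ so that $M^{q-d/\beta}\int(R_{G_n}\xi)^q\ge N$ for all $M\ge M_1$.
\end{proof}

\begin{teo}\label{tex1}
Let $d\ge2$, $f=1$ and $m>0$. Suppose that $D$ is connected and has a $\Gamma$-point, and that \eqref{bad} holds. For every sufficiently small $\delta>0$ there is a weight $h\in C_c^\infty(D)$ for which \eqref{P} has no solution. If $\Gamma=\R^d$, these weights can be supported in a compact set independent of $\delta$.
\end{teo}

\begin{proof}
Fix a weight $h_0\in C^\infty_c(D)$, and let $h=h_0+\xi_{M,\rho}$ with $\rho$ small and $M=\rho^{-\beta}$. By \eqref{upper}, $\int h\tau_D=\int R_Dh\le C$. So $L$ can be fixed independently of $\rho$. Apply \eqref{Tlarge} with $v_0=R_Bh_0$, where $B$ is a small ball on which $h_0>0$. This gives $T\ge C_*L$ for all $\delta$ below a constant independent of $\rho$.

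Fix such a $\delta$. From $\Phi(w)\le0$ we get $\|w\|_q\le C/\delta$, and hence $T\le T_1$ with $T_1$ independent of $\rho$. Take $N>(C/\delta)^q$, and then $\rho$ so small that $M\ge M_1$ and $\rho G_{n+1}\subset D$. If \eqref{P} had a solution, Lemma \ref{lbump} would give $\|w\|_q^q\ge N$, a contradiction.
\end{proof}

\noindent{\bf One weight for all small perturbations.} We now add infinitely many weights $\xi_{M,\rho}$ whose masses tend to zero quickly. Each of them then has little effect on the total cost, and the global comparison used above is no longer sufficient. We shall see that the volume constraint separates them, so that the comparison can be made for each one at its own scale.

\begin{teo}\label{tex2}
Let $d\ge3$ and $f=1$. Suppose that $D$ is connected and has infinitely many $\Gamma$-points, and that \eqref{bad} holds. Let $\Theta\ge1$ be any function with $\Theta(r)\to\infty$ as $r\to0$. For every sufficiently small $m>0$ there are a weight $h$ and $\delta_0>0$ such that
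$$h\in L^s(D)\ \text{ for all }s<d/2,\qquad\int_{B_r(x)}h\,dy\le C\,\Theta(r)\,r^{d-2}\ \text{ for all }x,r,$$
and \eqref{P} has no solution for any $\delta\in(0,\delta_0]$.
\end{teo}

\begin{proof}
\emph{Step 1: the data.} Choose distinct $\Gamma$-points $y_1,y_2,\dots$ and a point $y_0\in D$, each isolated from the others. Choose $\ell_k\in(0,1]$ so that the balls $B_{3\ell_k}(y_k)$, $k\ge0$, are disjoint and $B_{3\ell_0}(y_0)\subset D$. Let $c_*\le1$ be the dimensional constant of Step 3.

For $k\ge1$ let $h_k$ be the copy of $\xi_{k,\rho_k}$ placed at $y_k$. It satisfies
$$\|h_k\|_s=C_s\,k\,\rho_k^{d/s-2},\qquad r^{2-d}\int_{B_r(x)}h_k\le Ck\min\{1,(\rho_k/r)^{d-2}\}.$$
Since $d\ge3$, we can take the numbers $\rho_k\le2^{-k}$ so small that the copy of $\rho_kG_k$ lies in $D\cap B_{\ell_k}(y_k)$ and, for all $k\ge1$, $x$ and $r$,
\begin{equation}\label{mass}
\sum_{j\ge k}\|h_j\|_1\le c_*\ell_k^{2d},\qquad\int_{B_r(x)}h_k\le2^{-k}\Theta(r)r^{d-2}.
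\end{equation}
Write $m=|B_{r_m}|$, and assume $m$ so small that
\begin{equation}\label{msmall}
m\le1,\qquad r_m\le\ell_0,\qquad2r_m^2\le c_*\ell_0^{2d},\qquad32d^2m\le r_m^2.
\end{equation}

Let $h_0$ be a standard radially nonincreasing mollifier of mass one on $B^0=B_{\rho_0}(y_0)$, and put $h=\sum_{k\ge0}h_k$. This weight has the stated summability. Since $\|h\|_1\le2$, we can fix $L$ independently of $\rho_0$. Integration of the radial equation gives
\begin{equation}\label{radial}
R_Bh_0\ge\tau_B/|B|\qquad\text{for every ball }B\supset B^0\text{ centred at }y_0.
\end{equation}
Choose $\rho_0<r_m/4$ so small that $(\rho_0/2)^2h_0\ge C_*L$ on $\frac12B^0$, and $\tau_{2B^0}>|2B^0|$ on $B^0$. Finally, by \eqref{Tlarge}, choose $\delta_0$ so that for $\delta\le\delta_0$
$$T\ge C_*L\qquad\text{and}\qquad T\ge\sup_{B_{r_m}(y_0)}R_Dh.$$

Suppose that \eqref{P} has a solution for some $\delta\in(0,\delta_0]$, and let $w=R_\O h$ be its state. Lemma \ref{lseed} gives $2B^0\subset O$, and then \eqref{radial} gives $w>1$ on $B^0$.

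\emph{Step 2: volume saved elsewhere can be used near $y_0$.} We claim that every $v\in\K$ with $v\le w$ and $v>0$ on $B^0$ satisfies
\begin{equation}\label{sub}
|\O\setminus\{v>0\}|+\frac\lambda q\int(w^q-v^q)\le\int(w-v).
\end{equation}
Let $\eta=m-|\{v>0\}|\ge|\O\setminus\{v>0\}|$. By continuity there is $t\in[\rho_0,r_m]$ such that the ball $B=B_t(y_0)$ has $|B\cap\{v=0\}|=\eta$. Put
$$\phi=R_B(h+\Delta v),\qquad\chi=\tau_B/|B|,\qquad\psi=\min(\phi,\chi).$$
Then $v+\phi\in\K_m$ by \eqref{paste}, and $v+\phi\ge\chi$ in $B$ by \eqref{radial}. Thus on $B\cap\{v=0\}$ we have $\psi=\chi\ge t\dist(\cdot,\partial B)/(2d|B|)$. Moreover $\psi\in H^1_0(B)$ is superharmonic in $B$. We use Hardy's inequality, as in the estimates of Green energy in \cite{AE}:
$$\frac{\eta\,t^2}{16d^2|B|^2}\le\frac14\int_B\frac{\psi^2}{\dist(\cdot,\partial B)^2}\le\int_B|\nabla\psi|^2\le\int_B\nabla\psi\cdot\nabla\chi\le\frac1{|B|}\int_B\phi.$$
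Since $t^2/|B|\ge r_m^2/m\ge32d^2$, we get $\int\phi\ge2\eta$. As $v+\phi\le R_Dh\le T$ in $B$,
$$J(w)\ge J(v+\phi)\ge J(v)+\frac12\int\phi\ge J(v)+\eta,$$
which proves \eqref{sub}.

\emph{Step 3: nondegeneracy.} As in \cite{Bu}, take $v=(w-t)^+$ with $t\le1$. Then \eqref{sub} gives $|\{0<w\le t\}|\le mt$. Since $m\le1$, it follows that
\begin{equation}\label{level}
|\{0<w\le t\}|\le t\qquad\text{for all }t>0.
\end{equation}
Suppose that $h=0$ in a ball $B_\ell(x)\subset\R^d$, so that $w$ is subharmonic there. Let $I(r)=\int_{B_r(x)}w$. For $r<r'\le\ell$ we have $w\le I(r')/|B_{r'-r}|$ in $B_r(x)$. By \eqref{level},
$$I(r)\le\big(I(r')/|B_{r'-r}|\big)^2.$$
The numbers $a_n=\ell^{-2d}I\big(\ell(1+2^{-n})/2\big)$ therefore satisfy $a_{n+1}\le C_d4^{dn}a_n^2$. They tend to zero if $a_0$ is at most a dimensional constant $c_*\le1$. Hence
\begin{equation}\label{nondeg}
h=0\text{ in }B_\ell(x)\quad\text{and}\quad\int_{B_\ell(x)}w\le c_*\ell^{2d}\qquad\Longrightarrow\qquad w=0\text{ in }B_{\ell/2}(x).
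\end{equation}

\emph{Step 4: separation.} Let $U_k=B_{2\ell_k}(y_k)$ and $w_k=R_\O h_k$, so that $w=\sum_kw_k$. We prove by induction on $k\ge0$ that $w$ vanishes near $\partial U_k$. Once this is known for a given $k$, the Dirichlet problem in $\O$ splits along $\partial U_k$, and $w_k=w1_{U_k}$.

Assume the assertion for all $j<k$, and let $x\in\partial U_k$. In $B_{\ell_k}(x)$ we have $h=0$, and $w_j=0$ for $j<k$. Talenti's inequality \cite{Ta} gives $\tau_\O\le r_m^2/(2d)$, so
$$\int_{B_{\ell_k}(x)}w\le\sum_{j\ge k}\int h_j\tau_\O\le r_m^2\sum_{j\ge k}\|h_j\|_1\le c_*\ell_k^{2d}.$$
The last inequality follows from \eqref{msmall} if $k=0$, and from \eqref{mass} if $k\ge1$. By \eqref{nondeg}, $w$ vanishes near $x$.

\emph{Step 5: conclusion.} For $k\ge1$ apply \eqref{sub} to $v=R_\O(h-h_k)=w-w1_{U_k}$. Using \eqref{upper} and $\beta<d$, we obtain
$$\frac\lambda q\int_{U_k}w^q\le\int w_k-|\{w_k>0\}|\le\int_{\R^d}\Big(Ck\frac{\rho_k^\beta}{|x|^\beta}-1\Big)^+dx=C'k^{d/\beta}\rho_k^d,$$
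with $C'$ independent of $k$. Now use Lemma \ref{lbump} with $T_1=T$ and $N>C'q/\lambda$. For $k\ge\max(n+1,M_1)$ it gives $\int_{U_k}w^q\ge Nk^{d/\beta}\rho_k^d$, a contradiction.
\end{proof}

\end{document}
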